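\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\F}{\mathrm{F}}
\newcommand{\ti}{2,\infty}
\newcommand{\hM}{\widehat M}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hs}{\hat\sigma}
\newcommand{\cg}{c_{\mathrm{gap}}}
\newcommand{\nef}{n_{\mathrm e}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{\textbf{Optimal Row-wise Perturbation Bounds for Randomized SVD}}
\author{Claude}
\date{Autonomous unpublished manuscript}
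\maketitle

\begin{abstract}
Randomized SVD (RSVD) approximates the $k$ leading left singular vectors $\hU$ of an $m\times n$ matrix from a power-iterated random sketch with $\ell$ columns. Zhang and Tang bounded the $\ell_{\ti}$ error of this approximation by three terms, of degrees one, two and three in the powered singular value ratio $\eta$. We remove the cubic term and sharpen the other two. The resulting bound is specific to each row and does not involve the dimensions of the matrix. For a Gaussian sketch with $\ell$ at least a constant multiple of $k$, and $\eta\le1/2$, we show that the worst-case expected error has exact order
\[
\eta\sqrt{(k+\log n_*)/\ell}+\|\hU\|_{\ti}\,n_*\eta^2/\ell,\qquad n_*=\min\{m,n,\ell/\eta^2\}.
\]
We also determine, for each matrix and each row, the mean square error orthogonal to $\hU$ up to absolute constants. We obtain an entrywise bound for the low-rank approximation that is free of the condition number, and we extend the upper bounds to sub-Gaussian sketches. For random graphs, the results show that $\ell_2$ and $\ell_{\ti}$ accuracy have the same threshold in the number of power iterations.
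\end{abstract}

\section{Introduction}

Many statistical procedures compute the $k$ leading singular vectors $\hU$ of a data matrix $\hM$ and then use each row of $\hU$ to represent one node, sample or variable. Whether all nodes are classified correctly, for instance, depends on the largest error in any row. This has led to a substantial perturbation theory in the $\ell_{\ti}$ norm \citep{cape,abbe}. When $\hM$ is large, $\hU$ is commonly replaced by the output $\hU_g$ of a randomized SVD with $g$ power iterations \citep{hmt}. Row-wise statistical guarantees survive this replacement if the algorithmic error is also small in every row.

Most analyses of RSVD concern residual norms or principal angles, for which very precise results are now available \citep{saibaba,dong,wang,epperly}. They do not describe how the error is distributed among the rows. The closest work to ours, and the strongest row-wise result for RSVD that we know of, is Theorem~2 of \citet{zt}. Let $\ell$ be the number of columns of a Gaussian sketch, and let $\eta$ be the ratio of the $(k+1)$th to the $k$th singular value after powering. For a confidence parameter $\delta$, their bound has the form
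\begin{equation}\label{eq:zt}
d_{\ti}(\hU_g,\hU)\lesssim \eta\sqrt{\frac{k\log(1/\delta)}{\ell}}+\|\hU\|_{\ti}\frac{n\eta^2}{\ell}+\frac{n\eta^3\sqrt{\log(1/\delta)}}{\ell}.
\end{equation}
They left non-Gaussian sketches open. They also expected that substantially sharper row-specific bounds would require further assumptions on $\hM$ (their Remark~5 and Section~S5).

In this paper we replace \eqref{eq:zt} by an optimal bound. Theorem~\ref{thm:main} has no cubic term, has a sum in place of the product $k\log(1/\delta)$, has an effective rank in place of $n$, and adapts to each row. It needs no additional assumption on $\hM$. Theorem~\ref{thm:max} is the corresponding entrywise bound, and Theorem~\ref{thm:subg} treats sub-Gaussian sketches. Theorems~\ref{thm:row} and~\ref{thm:worst} give matching lower bounds, first for each row of a given matrix and then for the worst-case $\ell_{\ti}$ distance. Section~\ref{sec:graph} applies the results to random graphs. All proofs are in the Supplementary File that follows the references.

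\subsection{Notation}
We write $[a]=\{1,\dots,a\}$. For a matrix $N$, $[N]_i$ is its $i$th row, regarded as a column vector, and $\sigma_a(N)$ is its $a$th largest singular value. The spectral, Frobenius and maximum-entry norms are $\|N\|$, $\|N\|_\F$ and $\|N\|_{\max}$. We put $\|N\|_{\ti}=\max_i\|[N]_i\|$. For matrices with $k$ orthonormal columns, $d_{\ti}(U_1,U_2)=\min_O\|U_1-U_2O\|_{\ti}$, the minimum being over $k\times k$ orthogonal matrices. The Loewner order is $\preceq$, and $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$ for a random scalar, vector or matrix $X$. The letters $c,C,C_0,\dots$ denote positive absolute constants unless stated otherwise, and $c,C$ may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\subsection{Randomized SVD}\label{sec:alg}
We study Algorithm~1 of \citet{zt}; our $\ell$ is their $\tilde k$. Let $\hM=\sum_{j\le r}\hs_j\hat u_j\hat v_j^\T$ be an SVD of a fixed $m\times n$ matrix of rank $r>k$. If $\hM$ is symmetric, the $\hat u_j$ are taken to be eigenvectors. The matrices $\hU,\widehat\Sigma,\hV$ contain the first $k$ singular vectors and values, and $\hat u_{ij}$ and $\hat v_{ij}$ are the $i$th coordinates of $\hat u_j$ and $\hat v_j$.

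The algorithm draws an $n\times\ell$ matrix $G$, where $\ell\ge k$. Its entries are independent standard normals, except in Theorem~\ref{thm:subg}. It then forms
\[
Y=\hM^gG\quad\text{(symmetric case)},\qquad Y=\hM(\hM^\T\hM)^gG\quad\text{(general case)},
\]
and returns the matrix $\hU_g$ of $k$ leading left singular vectors of $Y$. Signs and ties are resolved by a fixed measurable rule applied to $Y^\T Y$. We set $\tilde g=g\ge1$ in the first case and $\tilde g=2g+1$ in the second.

\section{Theoretical results}\label{sec:thm}
The bounds are expressed through
\begin{gather*}
\lambda_j=\hs_j^{2\tilde g},\qquad \eta=(\hs_{k+1}/\hs_k)^{\tilde g},\qquad \tau=\sum_{j>k}\lambda_j,\qquad \nef=\tau/\lambda_{k+1},\\
s_i^2=\sum_{j>k}\lambda_j\hat u_{ij}^2,\qquad \mu_a=\ell\lambda_a+\tau\quad(a\le k),\qquad k_*=\sum_{a\le k}\mu_k/\mu_a.
\end{gather*}
Here $\nef\in[1,r-k]$ is the effective rank of the trailing spectrum, and $k_*\in[1,k]$. The number $s_i^2\le\lambda_{k+1}$ is the share of row $i$ in $\tau$, since $\sum_is_i^2=\tau$. For $t\ge1$ define
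\[
\varepsilon_1=\eta\sqrt{\frac{k+t+\log\nef}{\ell}},\qquad \varepsilon_2=\frac{(\nef+k+t)\eta^2}{\ell}.
\]
Let $Q^\T$ be an orthogonal polar factor of $\hU^\T\hU_g$, chosen as a measurable function of that matrix, and put
\[
D=\hU_gQ-\hU,\qquad R=(I-\hU\hU^\T)\hU_g.
\]
Thus $D$ is the error after Procrustes alignment, $R$ is the component of $\hU_g$ orthogonal to $\hU$, and $d_{\ti}(\hU_g,\hU)\le\|D\|_{\ti}$.

\begin{theorem}\label{thm:main}
Suppose that $\eta\le1/2$, and let $t\ge1$. Consider the inequalities
\begin{equation}\label{eq:main}
\|[D]_i\|\le Cs_i\sqrt{\frac{k+t+\log(\tau/s_i^2)}{\nu}}+\|[\hU]_i\|\min\Bigl\{1,\;C\,\frac{\tau+(k+t)\lambda_{k+1}}{\nu}\Bigr\}\quad\text{for all }i\in[m],
\end{equation}
where the first term is zero if $s_i=0$.
\begin{enumerate}
\item[(a)] For every $\ell\ge k$, \eqref{eq:main} holds with $\nu=\sigma_k^2(Y)$ with probability at least $1-2e^{-t}$.
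\item[(b)] Let $\cg,\vartheta\in(0,1)$, and suppose that $t\le\ell$ and
\begin{equation}\label{eq:over}
(1-\cg)\sqrt\ell\ge\sqrt k+\sqrt{2\log(1/\vartheta)}.
\end{equation}
With probability at least $1-\vartheta-3e^{-t}$, \eqref{eq:main} holds with $\nu=\cg^2\mu_k$, and
\begin{equation}\label{eq:twoinf}
d_{\ti}(\hU_g,\hU)\le C\cg^{-1}\varepsilon_1+\|\hU\|_{\ti}\min\{1,C\cg^{-2}\varepsilon_2\}.
\end{equation}
\item[(c)] If $\ell\ge C_0(k+t)$, then with probability at least $1-3e^{-t}$, \eqref{eq:main} holds with $\nu=\mu_k$ and with $k_*+t$ in place of $k+t$.
\end{enumerate}
\end{theorem}

Condition \eqref{eq:over} is the oversampling condition of \citet{zt}. The restriction $\eta\le1/2$ excludes only cases in which their bound is trivial; see Section~\ref{sec:comp}.

\begin{theorem}\label{thm:max}
Under the conditions of Theorem~\ref{thm:main}(b), with probability at least $1-\vartheta-4e^{-t}$,
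\begin{equation}\label{eq:max}
\|(\hU_g\hU_g^\T-\hU\hU^\T)\hM\|_{\max}\le C\hs_k\|\hV\|_{\ti}\bigl(\varepsilon_1+\|\hU\|_{\ti}\varepsilon_2\bigr)+C\hs_{k+1}\varepsilon_1\bigl(\varepsilon_1+\|\hU\|_{\ti}\bigr),
\end{equation}
where $C$ depends only on $\cg$.
\end{theorem}

The next result covers, among others, Rademacher and uniform sketches.

\begin{theorem}\label{thm:subg}
Let the entries of $G$ be iid with mean zero, variance one and sub-Gaussian norm at most $\kappa$. There is a constant $C_\kappa$, depending only on $\kappa$, with the following property. Suppose that $t\ge1$, $\ell\ge C_\kappa(k+t)$ and
\begin{equation}\label{eq:subg}
\lambda_{k+1}+\Bigl(\frac1\ell\sum_{j>k}\lambda_j^2\Bigr)^{1/2}\le\frac{\lambda_k}{C_\kappa}.
\end{equation}
Then, with probability at least $1-4e^{-t}$, the bounds \eqref{eq:main} with $\nu=\mu_k$, \eqref{eq:twoinf} with $\cg$ omitted, and \eqref{eq:max} all hold, with constants depending only on $\kappa$.
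\end{theorem}

\begin{remark}[Technical ideas]
In the basis $(\hat u_j)$, a Gaussian sketch $Y$ has independent rows. The difficulty is that its leading right singular vectors depend on all of them. The cubic term in \eqref{eq:zt} comes from bounding this dependence in spectral norm. We instead delete $p$ trailing rows, in the spirit of leave-one-out analysis \citep{abbe}. The remaining Gram matrix may have no useful gap after its $k$th eigenvalue. However, the randomness of the $k$ leading rows prevents too many eigenvalues from lying just below the $k$th (Lemma~\ref{lem:space}). This makes the equation for the deleted rows a contraction (Lemma~\ref{lem:leave}). Sign symmetry then turns bounds for sets of $p$ rows into $p$th moment bounds in every direction (Lemma~\ref{lem:sign}). The same symmetry is used for distributed PCA by \citet{fan}. For non-Gaussian sketches both independence and symmetry are lost, and we use a resolvent argument.
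\end{remark}

\subsection{Lower bounds and sharpness}
In this subsection $G$ is Gaussian. We first fix the matrix and the row.

\begin{theorem}\label{thm:row}
Suppose that $\eta\le1/2$ and $\ell\ge C_0k$. For every $i\in[m]$,
\begin{gather}
\E\|[R]_i\|^2\asymp s_i^2\sum_{a\le k}\frac1{\mu_a}=\frac{s_i^2k_*}{\mu_k},\label{eq:row1}\\
c\sum_{a\le k}\hat u_{ia}^2\frac{\tau^2}{\mu_a^2}\;\le\;\E\|[D]_i\|^2-\E\|[R]_i\|^2\;\le\; C\|[\hU]_i\|^2\frac{(\tau+k_*\lambda_{k+1})^2}{\mu_k^2}.\label{eq:row2}
\end{gather}
\end{theorem}

The two sides of \eqref{eq:row2} have the same order whenever $\mu_1\lesssim\mu_k$ and $k\lesssim\nef$. In particular, for $k=1$,
\[
\E\|[D]_i\|^2\asymp\frac{s_i^2}{\ell\lambda_1+\tau}+\hat u_{i1}^2\Bigl(\frac{\tau}{\ell\lambda_1+\tau}\Bigr)^2.
\]
There is no restriction on $\tau/(\ell\lambda_k)$, so the theorem also covers cases where $\hU_g$ is far from $\hU$.

We next identify the best possible bound in terms of the parameters that appear in \eqref{eq:zt}. Its lower half holds for the best alignment, and not only for $Q$.

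\begin{theorem}\label{thm:worst}
Let $C_0k\le\ell\le n$, $0<\eta_0\le1/2$ and $2\sqrt{k/m}\le u\le1$. Put $n_*=\min\{m,n,\ell/\eta_0^2\}$. Fix $g$ and one of the two forms of $Y$ in Section~\ref{sec:alg}. Let $\mathcal M$ be the set of $m\times n$ matrices with $\eta\le\eta_0$ and $\|\hU\|_{\ti}\le u$; for the first form, take $m=n$ and only symmetric matrices. Then
\[
\sup_{\hM\in\mathcal M}\E\,d_{\ti}(\hU_g,\hU)\asymp\eta_0\sqrt{\frac{k+\log n_*}{\ell}}+u\,\frac{n_*\eta_0^2}{\ell}.
\]
\end{theorem}

\subsection{Comparison with existing results}\label{sec:comp}
Theorem~2 of \citet{zt} assumes \eqref{eq:over} and $2\log(1/\delta)\le\ell\le n$. With probability at least $1-4m\ell\delta-\vartheta-2e^{-n/2}$, it bounds $d_{\ti}(\hU_g,\hU)$ by
\[
r_{\ti}=\frac{\sqrt{128}\,e\,\eta\sqrt{k\log(1/\delta)}}{\cg^2\sqrt\ell}+\frac{18n\|\hU\|_{\ti}\eta^2}{\cg^2\ell}+\frac{36n\eta^3\sqrt{\log(1/\delta)}}{\cg^3\ell}.
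\]
The probability is positive only if $\delta<1/(4m\ell)$. In that case $\eta>1/2$ gives $r_{\ti}>4$, whereas $d_{\ti}\le2$ always. For $\eta\le1/2$, take $t=\log(1/\delta)$. Then
\[
\varepsilon_1\le\eta\sqrt{3k\log(1/\delta)/\ell},\qquad\varepsilon_2\le2n\eta^2/\ell.
\]
Hence \eqref{eq:twoinf} is at most an absolute constant times the first two terms of $r_{\ti}$, and it has a smaller failure probability. We do not compute this constant.

The gain can be polynomial in $n$. Take $m=n$, $k=1$, $\|\hU\|_{\ti}\asymp n^{-1/2}$, $\ell\asymp n^{1/2}$ and $\eta=n^{-1/4}$. Up to logarithms, $r_{\ti}$ has order $n^{-1/4}$, while \eqref{eq:twoinf} has order $n^{-1/2}$.

The entrywise bound of \citet{zt} is $\hs_1(r_{\ti}\tilde r_{\ti}+\|\hU\|_{\ti}\tilde r_{\ti}+\|\hV\|_{\ti}r_{\ti})$, where $\tilde r_{\ti}$ is the analogue of $r_{\ti}$ for $\hV$. Theorem~\ref{thm:max} inherits the improvements above and replaces $\hs_1$ by $\hs_k$ or $\hs_{k+1}$. Their supplementary row-specific bound changes only the second term of $r_{\ti}$, so it does not contain the factor $s_i$.

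For $\ell\le n$, condition \eqref{eq:subg} follows from $n\eta^4/\ell\le(2C_\kappa)^{-2}$. It therefore holds eventually in any regime where $r_{\ti}\to0$. The non-Gaussian analysis of \citet{miedlar} concerns low-rank approximation error rather than rows. The row-wise bounds of \citet{damle} for subspace iteration allow an arbitrary starting subspace, but impose an $\ell_\infty$ operator norm condition on the trailing part of $\hM$.

The role of the trailing sum $\tau$ in principal angles is known from \citet{dong} and \citet{wang}, and the latter also use a sum of reciprocals over the leading spectrum. Those results concern the whole range of the sketch. Formula \eqref{eq:row1} is a row-wise counterpart for its leading $k$ directions.

Finally, $\hU_g$ is the PCA estimator from $\ell$ samples with covariance $\sum_j\lambda_j\hat u_j\hat u_j^\T$. The entrywise PCA results of \citet{kl16} and \citet{cape} apply when the sample covariance error is small relative to the eigengap. Local laws \citep{bkyy,ma} reach beyond that regime, but assume a spiked or regular population spectrum and lose small powers of the dimension. Theorems~\ref{thm:main} and~\ref{thm:row} require only $\lambda_{k+1}\le\lambda_k/4$ of the spectrum.

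\section{Random graph inference}\label{sec:graph}
Let $\hM$ be the adjacency matrix of a random graph on $n$ vertices, independent of the Gaussian sketch. Suppose that its edge probability matrix has fixed rank $k$ and leading eigenvectors $U$, and that the sparsity parameter $\rho_n$ satisfies $n\rho_n/\log n\to\infty$. We assume that, for a constant $C_\star$ and with probability tending to one,
\begin{equation}\label{eq:graph}
\frac{\hs_{k+1}}{\hs_k}\le\zeta_n:=\frac{C_\star}{\sqrt{n\rho_n}},\qquad\|U\|_{\ti}\le\frac{C_\star}{\sqrt n},\qquad d_{\ti}(\hU,U)\le\zeta_n\sqrt{\frac{\log n}{n}}.
\end{equation}
These are the standard properties of the exact SVD used in Section~3 of \citet{zt}.

\begin{corollary}\label{co:graph}
Assume \eqref{eq:graph}, let $\ell\to\infty$ with $\ell\le n$, and put $\alpha=\log(n/\ell)/\{2\log(1/\zeta_n)\}$. With probability tending to one,
\begin{equation}\label{eq:graphrate}
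d_{\ti}(\hU_g,U)=O\Bigl(\sqrt{\frac{\log n}{n}}\,\bigl(\zeta_n+\zeta_n^{g-\alpha}\bigr)\Bigr).
\end{equation}
Suppose also that the graph is a stochastic blockmodel with a fixed number $K$ of blocks, each of size of order $n$, and that rows of $U$ from different blocks are at distance at least of order $n^{-1/2}$. If $\ell\zeta_n^{-2g}/(n\log n)\to\infty$, then with probability tending to one every optimal $K$-means partition of the rows of $\hU_g$ is the block partition.
\end{corollary}

Thus $g\ge1+\alpha$ gives the rate of the exact SVD in \eqref{eq:graph}. If $n\rho_n=n^\beta$ and $\ell\asymp n^\phi$, then $\alpha\to(1-\phi)/\beta$, and the condition agrees with the $\ell_2$ threshold of \citet{zt}. Their $\ell_{\ti}$ result has the additional requirement $g\ge1/3+(1-2\phi/3)/\beta$, which is therefore unnecessary. The corollary also shows that a single pass, $g=1$, gives exact recovery whenever $\ell\rho_n/\log n\to\infty$.

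\begin{remark}[Sharpness of the threshold]
We always have $d_{\ti}^2(\hU_g,\hU)\ge\|R\|_\F^2/n$. Summing \eqref{eq:row1} over $i$ therefore gives $\E\, d_{\ti}^2(\hU_g,\hU)\ge c\tau/(n\mu_k)$, conditionally on the graph. If $\hs_k=O(n\rho_n)$ and $\sum_{j>k}\hs_j^2\ge c'n^2\rho_n$, Jensen's inequality gives $\tau\ge n(c'n\rho_n)^g$. For fixed $g$, the root mean square algorithmic error is then at least a constant times $n^{-1/2}\min\{1,\zeta_n^{g-\alpha}\}$. For $g\ge\alpha$, this matches the second term of \eqref{eq:graphrate} up to $\sqrt{\log n}$.
\end{remark}

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bf Supplementary File}\end{center}

\section{Future directions}
Three questions are not settled here. First, Theorem~\ref{thm:row} is sharp for each row and Theorem~\ref{thm:worst} is sharp in the worst case, but neither identifies the exact logarithmic factor in the maximum over the rows of a given matrix. Second, we do not know whether \eqref{eq:subg} can be weakened to $\eta\le1/2$ for non-Gaussian sketches. Third, the proof of Theorem~\ref{thm:main} uses only the representation \eqref{eq:Y} below, so it also applies to fixed polynomial filters. It does not cover block Krylov methods, whose filter depends on the sketch.

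\section{Proofs for Section~\ref{sec:thm}}
\subsection{Preliminaries}
There are deterministic signs such that, with $\gamma_j=\pm G^\T\hat v_j\in\RR^\ell$,
\begin{equation}\label{eq:Y}
Y=\sum_{j\le r}\lambda_j^{1/2}\hat u_j\gamma_j^\T=\hU\Lambda^{1/2}\Gamma+\hU_\perp Z.
\end{equation}
For an index set $J$, $\Gamma_J$ denotes the matrix with rows $\gamma_j^\T$, $j\in J$, and $\Lambda_J=\diag(\lambda_j)_{j\in J}$. In \eqref{eq:Y}, $\Gamma=\Gamma_{[k]}$ and $\Lambda=\Lambda_{[k]}$, while $Z$ has rows $\lambda_j^{1/2}\gamma_j^\T$ and $\hU_\perp$ has columns $\hat u_j$, for $j>k$. If $G$ is Gaussian, the $\gamma_j$ are independent standard normal vectors. Put
\[
H_0=Z^\T Z,\qquad H=Y^\T Y=\Gamma^\T\Lambda\Gamma+H_0.
\]
Let $\nu_1\ge\dots\ge\nu_\ell$ be the eigenvalues of $H$, let $L=\diag(\nu_1,\dots,\nu_k)$, and let $W$ contain $k$ leading eigenvectors. By our convention, $W$ is a function of $H$, and $\hU_g=YWL^{-1/2}$. Define
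\[
\xi_j=W^\T\gamma_j,\qquad A=\hU^\T\hU_g=\Lambda^{1/2}\Gamma WL^{-1/2},\qquad S=I-AA^\T.
\]
Since $R=\hU_\perp ZWL^{-1/2}$ and $R^\T R=I-A^\T A$,
\begin{equation}\label{eq:R}
[R]_i=L^{-1/2}\sum_{j>k}\lambda_j^{1/2}\hat u_{ij}\xi_j,\qquad\|S\|=\|R\|^2=\Bigl\|\sum_{j>k}\lambda_jL^{-1/2}\xi_j\xi_j^\T L^{-1/2}\Bigr\|.
\end{equation}
Also $AQ=(AA^\T)^{1/2}$, which gives the Procrustean decomposition \citep[cf.][]{cape}
\begin{equation}\label{eq:D}
D=RQ-\hU\varphi(S),\qquad\varphi(x)=1-\sqrt{1-x}\in[x/2,x].
\end{equation}
In particular, $\|[D]_i\|\le\|[R]_i\|+\|[\hU]_i\|\,\|R\|^2$.

When a set $J\subseteq\{k+1,\dots,r\}$ has been fixed, a prime indicates that the rows in $J$ are deleted. Thus $H'=H-\Gamma_J^\T\Lambda_J\Gamma_J$ has eigenvalues $\nu_b'\le\nu_b$, and $H_0'=H_0-\Gamma_J^\T\Lambda_J\Gamma_J$.

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $X$ have $b$ columns and independent, centered, isotropic, sub-Gaussian rows. For a fixed symmetric $F$ and $t\ge1$, with probability at least $1-e^{-t}$,
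\[
\|X^\T FX-(\tr F)I\|\le C\bigl\{\|F\|_\F\sqrt{b+t}+\|F\|(b+t)\bigr\}.
\]
Here $C$ depends only on the sub-Gaussian norm. This is the Hanson--Wright inequality \citep[Theorem~1.1]{rv}, applied to $Xx$ for $x$ in a $1/4$-net of the sphere of size at most $9^b$.
\item[(F2)] Let $X$ be an $a\times b$ standard Gaussian matrix. A function of $X$ that is $1$-Lipschitz in Frobenius norm has variance at most one, and exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$. For fixed $F$, $\E\|XF\|\le\|F\|_\F+\sqrt a\|F\|$. If $a\le b$, then $\PP\{\sigma_a(X)<\sqrt b-\sqrt a-\sqrt{2t}\}\le e^{-t}$. If $b\ge40a$, then $\|\sigma_a^{-2}(X)\|_{L^8}\le C/b$. See \citet[Theorem~II.13]{ds} and \citet[Section~10.1]{hmt}; the last statement follows by integrating the tail bound in their Proposition~10.4.
\item[(F3)] For fixed vectors $x_j$, independent uniform signs $\varsigma_j$ and $p\ge2$,
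\[
\Bigl\|\sum_j\varsigma_jx_j\Bigr\|_{L^p}\le\Bigl(\sum_j\|x_j\|^2\Bigr)^{1/2}+C\sqrt p\,\Bigl\|\sum_jx_jx_j^\T\Bigr\|^{1/2};
\]
see \citet[Theorem~2.1]{rv}.
\end{enumerate}

\subsection{Technical lemmas}
In this subsection $G$ is Gaussian and $\eta\le1/2$, that is, $\lambda_{k+1}\le\lambda_k/4$.

\begin{lemma}\label{lem:eig}
Let $J\subseteq\{k+1,\dots,r\}$ with $|J|\le\ell$.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:H0}
(\tau/2-C\ell\lambda_{k+1})I\preceq H_0'\preceq(2\tau+C\ell\lambda_{k+1})I.
\end{equation}
If \eqref{eq:H0} holds and $\sigma_k^2(\Gamma)\ge\theta\ell$ for some $\theta\in(0,1]$, then $\nu_a'\ge c\theta\mu_a$ for all $a\le k$.
\item[(ii)] Let $\mathcal E_J$ be the event that \eqref{eq:H0} holds and $\ell/2\le\sigma_k^2(\Gamma)\le\|\Gamma\|^2\le2\ell$. On $\mathcal E_J$, $\nu_a'\asymp\mu_a$ for all $a\le k$. If $\ell\ge C_0k$, then $\PP(\mathcal E_J^c)\le e^{-c_0\ell}$.
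\item[(iii)] If $\ell\ge40k$, then $\|\nu_k^{-1}\|_{L^8}\le C/\mu_k$.
\end{enumerate}
Parts (i) and (ii) also hold for the sketches in Theorem~\ref{thm:subg}, with constants depending on $\kappa$.
\end{lemma}

\begin{proof}
Apply (F1) with $X=G$, $t=\ell$ and $F=\sum_{j>k,\,j\notin J}\lambda_j\hat v_j\hat v_j^\T$. We have $\tau-\ell\lambda_{k+1}\le\tr F\le\tau$ and $\|F\|_\F^2\le\tau\lambda_{k+1}$. The deviation in (F1) is therefore at most $\tau/2+C\ell\lambda_{k+1}$, which gives \eqref{eq:H0}. On this event, Weyl's inequalities give
\[
\max\{\lambda_a\sigma_k^2(\Gamma),\ \tau/2-C\ell\lambda_a\}\le\nu_a'\le\lambda_a\|\Gamma\|^2+\|H_0'\|.
\]
The eigenvalue bounds follow by considering separately $\tau\ge4C\ell\lambda_a$ and $\tau<4C\ell\lambda_a$. For the probability in (ii), also apply (F1) with $X=\Gamma^\T$, $F=I$ and $t$ a small multiple of $\ell$.

For (iii), (F2) gives $\|\nu_k^{-1}\|_{L^8}\le C/(\ell\lambda_k)$. This suffices unless $\tau\ge C'\ell\lambda_k$, where $C'$ is a large constant. In that case, (F1) with $t=\tau/(C'\lambda_k)\ge\ell$ shows that $H_0\succeq(\tau/2)I$ with probability at least $1-e^{-t}$. Since $H_0$ and $\Gamma$ are independent, $\|\nu_k^{-1}\|_{L^8}\le2/\tau+Ce^{-t/8}/(\ell\lambda_k)\le C/\tau$.
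\end{proof}

We write $\mathcal E=\mathcal E_\emptyset$, and take $C_0\ge\max\{40,1/c_0\}$. Enlarging $C_0$ later does not affect the other constants.

The next lemma limits how closely the eigenvalues can accumulate below $\nu_k'$. Its parameter $k_1$ is needed only to obtain $k_*$ in place of $k$; for parts (a) and (b) of Theorem~\ref{thm:main} it is zero.

\begin{lemma}\label{lem:space}
Fix $J\subseteq\{k+1,\dots,r\}$, an integer $0\le k_1<k$, and $t\ge1$. Let $q\ge C_1(k-k_1+t)$ be an integer with $k+q<\ell$, where $C_1$ is sufficiently large. Let $\mathcal A$ be the sure event if $k_1=0$, and otherwise let
\[
\mathcal A=\bigl\{\lambda_{k_1}\sigma_{k_1}^2(\Gamma_{[k_1]})\ge\|H_0'\|+5\ell\lambda_k\bigr\}.
\]
Outside an event of probability at most $e^{-t}$, $\mathcal A$ implies
\begin{equation}\label{eq:space}
\nu_k'-\nu_{k+q+1}'\ge\frac{q\lambda_k}{2},\qquad\sum_{b>k+q}\frac1{\nu_k'-\nu_b'}\le\frac2{\lambda_k}.
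\end{equation}
\end{lemma}

\begin{proof}
Let $X=\Gamma_{\{k_1+1,\dots,k\}}$. Condition on all other $\gamma_j$, which determine $\mathcal A$, and assume that $\mathcal A$ holds. Let $h_1\ge\dots\ge h_\ell$ be the eigenvalues of
\[
H_*=H'-\sum_{k_1<a\le k}\lambda_a\gamma_a\gamma_a^\T.
\]
Obtain $\bar H\preceq H_*$ by lowering $h_{k_1+1},\dots,h_{k_1+q}$ to $h_{k_1+q}$ and keeping the eigenvectors. Denote the resulting eigenvalues by $\bar h_b$. There is a unique $z>h_{k_1+q}$ such that
\begin{equation}\label{eq:z}
\sum_{b>k_1}\frac1{z-\bar h_b}=\frac2{\lambda_k}.
\end{equation}
The sum has at most $\ell$ terms, and its $q$ largest terms are equal. Hence
\begin{equation}\label{eq:z2}
q\lambda_k/2\le z-h_{k_1+q}\le\ell\lambda_k/2.
\end{equation}
Since $h_{k_1+q}\le\|H_0'\|$, the event $\mathcal A$ gives $h_b-z\ge4\ell\lambda_k$ for $b\le k_1$. Thus $F=(zI-\bar H)^{-1}$ satisfies
\[
\tr F\ge\frac7{4\lambda_k},\qquad\|F\|\le\frac2{q\lambda_k},\qquad\|F\|_\F^2\le\frac9{4\lambda_k}\|F\|.
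\]
By (F1) and the choice of $q$, with probability at least $1-e^{-t}$ we have $\|XFX^\T-(\tr F)I\|\le1/(2\lambda_k)$. In particular, $XFX^\T\succ\lambda_k^{-1}I$.

On this event, count the positive eigenvalues of
\[
\begin{pmatrix}\bar H-zI&X^\T\\X&-\lambda_k^{-1}I\end{pmatrix}
\]
in two ways. The first diagonal block has $k_1$ positive eigenvalues, and its Schur complement $XFX^\T-\lambda_k^{-1}I$ has $k-k_1$. The second diagonal block has none, so its Schur complement $\bar H-zI+\lambda_kX^\T X$ has exactly $k$. Since $H'\succeq\bar H+\lambda_kX^\T X$, we obtain $\nu_k'>z$.

Finally, $H'-H_*$ has rank at most $k-k_1$, so $\nu_{k+b}'\le h_{k_1+b}$ for $b\ge1$. Thus $\nu_k'-\nu_{k+b}'\ge z-\bar h_{k_1+b}$ for $b>q$, and \eqref{eq:space} follows from \eqref{eq:z} and \eqref{eq:z2}.
\end{proof}

\begin{lemma}\label{lem:leave}
Let $p\ge2$ be an integer, and let $J\subseteq\{k+1,\dots,r\}$ with $|J|\le p$. Then
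\begin{enumerate}
\item[(i)] $\|\Gamma_JW\|_{L^p}\le C\sqrt{k+p}$ for every $\ell\ge k$;
\item[(ii)] $\|\mu_k^{1/2}\Gamma_JWL^{-1/2}\one_{\mathcal E}\|_{L^p}\le C\sqrt{k_*+p}$ if $\ell\ge C_0k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a contraction.} Fix $t\ge1$ and $0\le k_1<k$. Put $q=\lceil C_1(k-k_1+p+t)\rceil$, enlarging $C_1$ if necessary. Let $W_0$ contain the leading $\min\{\ell,k+q\}$ eigenvectors of $H'$, and put $\Xi=\Gamma_JW$. We claim that, outside an event of probability at most $2e^{-t}$, the event $\mathcal A$ of Lemma~\ref{lem:space} implies
\begin{equation}\label{eq:contract}
\|\Xi\Psi\|\le4\|\Gamma_JW_0W_0^\T W\Psi\|\quad\text{for every diagonal }k\times k\text{ matrix }\Psi.
\end{equation}
This is trivial if $k+q\ge\ell$. Otherwise, by Lemma~\ref{lem:space}, it suffices to condition on $H'$ satisfying \eqref{eq:space} and prove \eqref{eq:contract} with probability at least $1-e^{-t}$.

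Let $W_1$ contain the remaining eigenvectors of $H'$, and set
\[
\Delta=\diag(\nu_k'-\nu_b')_{b>k+q},\qquad B=\Gamma_JW_1,\qquad X=W_1^\T W,\qquad\delta=q\lambda_k/2.
\]
Then $B$ is standard Gaussian, $\Delta\succeq\delta I$ and $\tr\Delta^{-1}\le2/\lambda_k$. Multiplying $HW=WL$ on the left by $W_1^\T$ gives the Sylvester equation
\[
\Delta X+X(L-\nu_k'I)=B^\T\Lambda_J\Xi.
\]
Since $L\succeq\nu_k'I$, its unique solution is
\[
X=\int_0^\infty e^{-x\Delta}B^\T\Lambda_J\Xi\,e^{-x(L-\nu_k'I)}\,dx.
\]
The last exponential commutes with $\Psi$ and has norm at most one. Therefore
\[
\|BX\Psi\|\le\lambda_{k+1}f(B)^2\|\Xi\Psi\|,\qquad f(B)=\Bigl(\int_0^\infty\|Be^{-x\Delta/2}\|^2\,dx\Bigr)^{1/2}.
\]
The function $f$ is a norm with $f(B)\le\delta^{-1/2}\|B\|_\F$. By (F2),
\[
\|Be^{-x\Delta/2}\|_{L^2}\le\|e^{-x\Delta/2}\|_\F+(\sqrt p+1)e^{-x\delta/2}.
\]
Taking the $L^2(dx)$ norm gives $\E f(B)\le(\tr\Delta^{-1})^{1/2}+(\sqrt p+1)\delta^{-1/2}$. By Gaussian concentration, with probability at least $1-e^{-t}$,
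\[
f(B)\le\sqrt{\frac2{\lambda_k}}\Bigl(1+\frac{\sqrt p+1+\sqrt{2t}}{\sqrt q}\Bigr)\le\sqrt{\frac3{\lambda_k}}.
\]
Then $\|BX\Psi\|\le\frac34\|\Xi\Psi\|$. As $\Xi=\Gamma_JW_0W_0^\T W+BX$, this proves \eqref{eq:contract}.

\emph{Step 2: part (i).} Take $k_1=0$ and $\Psi=I$. Given $H'$, the matrix $\Gamma_JW_0$ is standard Gaussian, with at most $p$ rows and $k+q$ columns. By \eqref{eq:contract} and (F2),
\begin{equation}\label{eq:tailJ}
\PP\bigl(\|\Xi\|>C\sqrt{k+p+t}\bigr)\le3e^{-t}\qquad(t\ge1).
\end{equation}
Integrating this bound proves (i).

\emph{Step 3: part (ii).} It suffices to show, for each $t\ge1$, that $\mu_k^{1/2}\|\Xi L^{-1/2}\|\one_{\mathcal E}\le C\sqrt{k_*+p+t}$ with probability at least $1-4e^{-t}$. If $p+t\ge k$, this follows from \eqref{eq:tailJ}, because $\nu_k\ge c\mu_k$ on $\mathcal E$. Suppose then that $p+t<k$. In this case $|J|\le\ell$ and $\PP(\mathcal E_J^c)\le e^{-t}$.

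Let $k_1$ be the number of indices $a\le k$ with $\mu_a>C_2\mu_k$, where $C_2>1$ is a large constant. Then $k_1<k$ and $k-k_1\le C_2k_*$, so $q\le C(k_*+p+t)$. If $k_1>0$, then on $\mathcal E_J$
\[
\lambda_{k_1}\sigma_{k_1}^2(\Gamma_{[k_1]})\ge\ell\lambda_{k_1}/2\ge(C_2-1)\mu_k/2\ge\|H_0'\|+5\ell\lambda_k.
\]
Thus $\mathcal E_J\subseteq\mathcal A$.

Put $F=(W_0^\T H'W_0+\nu_k'I)^{-1/2}$. Since $W_0F^{-2}W_0^\T\preceq H+\nu_kI$, we have $\|F^{-1}W_0^\T WL^{-1/2}\|^2\le2$. Apply \eqref{eq:contract} with $\Psi=L^{-1/2}$, and then (F2) conditionally on $H'$. With probability at least $1-4e^{-t}$, the event $\mathcal E_J$ holds and
\[
\|\Xi L^{-1/2}\|\le4\sqrt2\,\|\Gamma_JW_0F\|\le4\sqrt2\bigl\{\|F\|_\F+(\sqrt p+\sqrt{2t})\|F\|\bigr\}.
\]
On $\mathcal E_J$ we have $\|F\|^2\le C/\mu_k$ and $\|F\|_\F^2\le\sum_{a\le k}1/\nu_a'+q/\nu_k'\le C(k_*+q)/\mu_k$. This gives the required bound.
\end{proof}

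The next proof uses the classical splitting of a Rademacher sum into its large and small coefficients \citep{ms}.

\begin{lemma}\label{lem:sign}
Let $(x_j)$ be finitely many random vectors whose joint law is unchanged when any $x_j$ is replaced by $-x_j$. Let $p\ge2$ be an integer, and suppose that $\|\sum_{j\in J}x_jx_j^\T\|_{L^{p/2}}\le K^2$ whenever $|J|\le p$. Then, for deterministic $w_j\ge0$ and a deterministic unit vector $(b_j)$,
\[
\Bigl\|\sum_jw_jx_jx_j^\T\Bigr\|_{L^{p/2}}\le K^2\max\Bigl\{\max_jw_j,\ \frac1p\sum_jw_j\Bigr\},\qquad\Bigl\|\sum_jb_jx_j\Bigr\|_{L^p}\le CK.
\]
\end{lemma}

\begin{proof}
The vertices of the polytope $\{w:0\le w_j\le1,\ \sum_jw_j\le p\}$ are the indicators of sets of size at most $p$. Scaling and Minkowski's inequality give the first bound.

For the second, let $J=\{j:b_j^2>1/p\}$, so that $|J|\le p$. We have $\|\sum_{j\in J}b_jx_j\|\le\|\sum_{j\in J}x_jx_j^\T\|^{1/2}$, which has $L^p$ norm at most $K$. In the remaining sum, insert independent uniform signs, which does not change its law. Applying (F3) conditionally on $(x_j)$ bounds its $L^p$ norm by
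\[
\Bigl\|\sum_{j\notin J}b_j^2\|x_j\|^2\Bigr\|_{L^{p/2}}^{1/2}+C\sqrt p\,\Bigl\|\sum_{j\notin J}b_j^2x_jx_j^\T\Bigr\|_{L^{p/2}}^{1/2}.
\]
The first term is at most $K$, by the hypothesis for singletons. The second is at most $C\sqrt p\,(K^2/p)^{1/2}$, by the first bound of the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Changing the sign of $\gamma_j$, $j>k$, preserves the joint law of $(\gamma_1,\dots,\gamma_r)$ and leaves $H$, $W$, $L$ and $\mathcal E$ unchanged. It changes the sign of $\xi_j$ only. Also $\|\sum_{j\in J}\xi_j\xi_j^\T\|=\|\Gamma_JW\|^2$. By Lemma~\ref{lem:leave}(i), we may apply Lemma~\ref{lem:sign} to $(\xi_j)_{j>k}$ with $p=\lceil2(k+t)\rceil$ and $K=C\sqrt p$. Markov's inequality then shows that, for every $t\ge1$ and every fixed unit vector $b$, each of
\begin{gather}
\Bigl\|\sum_{j>k}b_j\xi_j\Bigr\|\le C\sqrt{k+t},\label{eq:P1}\\
\|ZW\|^2=\Bigl\|\sum_{j>k}\lambda_j\xi_j\xi_j^\T\Bigr\|\le C\tau_t,\qquad\tau_t:=\tau+(k+t)\lambda_{k+1},\label{eq:P2}
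\end{gather}
holds with probability at least $1-e^{-t}$.

Let $x_1,x_2,\ldots$ be finitely many fixed nonzero vectors, indexed by $j>k$, with $\|x_i\|^2\le\lambda_{k+1}$ and $\sum_i\|x_i\|^2\le\tau$. Apply \eqref{eq:P1} to $x_i/\|x_i\|$, with $t+\log(\tau/\|x_i\|^2)$ in place of $t$. The failure probabilities sum to at most $e^{-t}$. Hence, with probability at least $1-e^{-t}$, for all $i$,
\begin{equation}\label{eq:P3}
\Bigl\|\sum_{j>k}x_{ij}\xi_j\Bigr\|\le C\|x_i\|\sqrt{k+t+\log(\tau/\|x_i\|^2)}\le C\varepsilon_1\sqrt{\ell\lambda_k}.
\end{equation}
The last step uses that $x\mapsto x\{k+t+\log(\tau/x)\}$ is increasing on $(0,\tau]$.

Take $x_{ij}=\lambda_j^{1/2}\hat u_{ij}$, so that $\|x_i\|=s_i$; rows with $s_i=0$ have $[R]_i=0$. Part (a) follows from \eqref{eq:R}, \eqref{eq:D}, \eqref{eq:P2}, \eqref{eq:P3} and $\|R\|\le1$.

Under \eqref{eq:over}, (F2) gives $\sigma_k^2(\Gamma)\ge\cg^2\ell$ with probability at least $1-\vartheta$. By Lemma~\ref{lem:eig}(i), with probability at least $1-\vartheta-e^{-\ell}$,
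\begin{equation}\label{eq:P4}
\sigma_k^2(\Gamma)\ge\cg^2\ell,\qquad\nu_k\ge c\,\cg^2\mu_k,\qquad\|H_0\|\le C\mu_k.
\end{equation}
This proves (b), using $\mu_k\ge\ell\lambda_k$, $\tau_t=\varepsilon_2\ell\lambda_k$ and the second inequality in \eqref{eq:P3}.

For (c), apply Lemma~\ref{lem:sign} to the vectors $\mu_k^{1/2}L^{-1/2}\xi_j\one_{\mathcal E}$, using Lemma~\ref{lem:leave}(ii) with $p=\lceil2(k_*+t)\rceil$. These vectors satisfy \eqref{eq:P1}, \eqref{eq:P2} and the first inequality of \eqref{eq:P3} with $k_*+t$ in place of $k+t$. Since $\PP(\mathcal E^c)\le e^{-t}$, the conclusion follows from \eqref{eq:R} and \eqref{eq:D}.\qed

\subsection{Proof of Theorem~\ref{thm:max}}
Constants may now depend on $\cg$. We work on the event where \eqref{eq:P2} and \eqref{eq:P4} hold, and where \eqref{eq:P3} holds for each of the two families
\[
x_{ij}=\lambda_j^{1/2}\hat u_{ij}\quad(i\in[m]),\qquad x_{hj}=\lambda_j^{1/2}(\hs_j/\hs_{k+1})\hat v_{hj}\quad(h\in[n]).
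\]
This event has probability at least $1-\vartheta-4e^{-t}$. The rest of the proof is deterministic.

Let $K=\Lambda^{1/2}AL^{-1/2}=\Lambda\Gamma WL^{-1}$. From $HW=WL$ we get $\Gamma^\T K=W-H_0WL^{-1}$, so \eqref{eq:P4} gives $\|K\|\le C\ell^{-1/2}$. We claim that
\begin{equation}\label{eq:LSL}
\|\Lambda^{1/2}S\Lambda^{1/2}\|\le C\tau_t/\ell.
\end{equation}
If $\|S\|\le1/2$, then $S\preceq2(S-S^2)=2AR^\T RA^\T$. Since $RA^\T\Lambda^{1/2}=\hU_\perp ZWK^\T$, the claim follows from \eqref{eq:P2}. If $\|S\|>1/2$, then \eqref{eq:R}, \eqref{eq:P2} and \eqref{eq:P4} imply $\mu_k\le C\tau_t$. Put $\Pi=I-\hU_g\hU_g^\T$, so that $S=\hU^\T\Pi\hU$ and $\|\Pi Y\|\le\|Z\|$. By \eqref{eq:Y},
\[
\|\Pi\hU\Lambda^{1/2}\|\le\frac{\|\Pi(Y-\hU_\perp Z)\|}{\sigma_k(\Gamma)}\le\frac{2\|Z\|}{\sigma_k(\Gamma)}\le C\sqrt{\mu_k/\ell},
\]
and \eqref{eq:LSL} follows again.

Since $\hU_g=\hU A+R$, we have $\hU_g\hU_g^\T-\hU\hU^\T=-\hU S\hU^\T+RA^\T\hU^\T+\hU_gR^\T$. The $(i,h)$ entry of the matrix in \eqref{eq:max} is therefore
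\[
-[\hU]_i^\T S\widehat\Sigma[\hV]_h+[R]_i^\T A^\T\widehat\Sigma[\hV]_h+[\hU_g]_i^\T R^\T\hM e_h.
\]
As $\tilde g\ge1$, we have $\|\Lambda^{-1/2}\widehat\Sigma\|=\hs_k\lambda_k^{-1/2}$. By \eqref{eq:LSL}, the first term is at most $C\hs_k\varepsilon_2\|\hU\|_{\ti}\|\hV\|_{\ti}$ in modulus. The second term equals
\[
\Bigl(\sum_{j>k}\lambda_j^{1/2}\hat u_{ij}\xi_j\Bigr)^\T K^\T\Lambda^{-1/2}\widehat\Sigma[\hV]_h,
\]
so \eqref{eq:P3} bounds it by $C\hs_k\varepsilon_1\|\hV\|_{\ti}$. For the third, \eqref{eq:P3} gives $\|[\hU_g]_i\|\le\|\hU\|_{\ti}+C\varepsilon_1$ and
\[
\|R^\T\hM e_h\|=\Bigl\|L^{-1/2}\sum_{j>k}\lambda_j^{1/2}\hs_j\hat v_{hj}\xi_j\Bigr\|\le C\hs_{k+1}\varepsilon_1.
\]
Adding the three bounds proves \eqref{eq:max}.\qed

\subsection{Proof of Theorem~\ref{thm:subg}}
In this subsection $G$ is as in Theorem~\ref{thm:subg}, and constants may depend on $\kappa$. We need substitutes for \eqref{eq:P1} and \eqref{eq:P2}. The following lemma uses the Schur complement and martingale method that is standard for resolvents of sample covariance matrices. We prove it because we need dimension-free constants and moments of all orders up to $\ell$.

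\begin{lemma}\label{lem:res}
Let $B$ be a symmetric $n\times n$ matrix with $\|B\|_\F\le\ell^{-1/2}$ and $\|B\|\le\ell^{-1}$, and put $X=G^\T BG-(\tr B)I$. Let $v,v'$ be orthogonal unit vectors with $Bv'=0$. For $2\le p\le\ell$ and every smooth $f$ supported in $[-2,2]$,
\[
\|v'^\T Gf(X)G^\T v\|_{L^p}\le C\|f\|_{C^5}\sqrt{\ell p}.
\]
\end{lemma}

\begin{proof}
The Helffer--Sj\"ostrand formula \citep[Appendix~C]{bgk}, with an almost analytic extension of order four, gives $f(X)=\int(zI-X)^{-1}w_f(z)\,d^2z$. Here $w_f$ is supported in $\{|\Re z|\le2,\ |\Im z|\le1\}$ and $|w_f(z)|\le C\|f\|_{C^5}|\Im z|^4$. It therefore suffices to prove that
\begin{equation}\label{eq:res}
\|F\|_{L^p}\le Cy^{-4}\sqrt{\ell p},\qquad F=v'^\T G(zI-X)^{-1}G^\T v,\quad y=|\Im z|\in(0,1].
\end{equation}
By conjugation we may assume $\Im z>0$. Transposes below do not involve conjugation.

Let $x_s$ be column $s$ of $G$. Obtain $G_s$ by deleting that column, and define $X_s$ and $F_s$ from $G_s$ in the same way as $X$ and $F$ from $G$. Put $N_s=G_s(zI-X_s)^{-1}G_s^\T$ and
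\[
a_s=v+BN_sv,\qquad a_s'=v'+BN_sv',\qquad\omega_s=z+\tr B-x_s^\T(B+BN_sB)x_s.
\]
Block inversion gives
\begin{equation}\label{eq:schur}
F-F_s=\frac{(x_s^\T a_s)(x_s^\T a_s')}{\omega_s},\qquad[(zI-X)^{-1}G^\T v]_s=\frac{x_s^\T a_s}{\omega_s}.
\end{equation}
The imaginary part of $N_s$ is negative semidefinite, so $\Im\omega_s\ge y$.

Let $\Theta=1+\ell\|BG\|^2+(\|G^\T v\|^2+\|G^\T v'\|^2)/\ell$, and let $\Theta_s\le\Theta$ be the same expression for $G_s$. By (F1), $\PP\{\Theta>C(1+t/\ell)\}\le3e^{-t}$ for $t\ge1$, and hence $\|\Theta\|_{L^{8\ell}}\le C$. Since $N_s$ has rank at most $\ell$ and the resolvent has norm at most $1/y$,
\begin{equation}\label{eq:as}
\|a_s\|,\ \|a_s'\|\le\Theta_s/y,\qquad\|B+BN_sB\|_\F\le\Theta_s/(y\sqrt\ell).
\end{equation}

\emph{The mean.} By \eqref{eq:schur}, $F=\sum_s(x_s^\T v')(x_s^\T a_s)/\omega_s$. Condition on $G_s$. The numerator has mean $v'^\T a_s=0$ and $L^2$ norm at most $C\Theta_s/y$. Let $\tilde\omega_s$ be the conditional mean of $\omega_s$. Then $\Im\tilde\omega_s\ge y$, so $|\omega_s^{-1}-\tilde\omega_s^{-1}|\le y^{-2}|\omega_s-\tilde\omega_s|$. The coordinates of $x_s$ are independent with bounded fourth moments, so \eqref{eq:as} bounds the conditional $L^2$ norm of $\omega_s-\tilde\omega_s$ by $C\Theta_s/(y\sqrt\ell)$. The Cauchy--Schwarz inequality now gives
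\[
|\E F|\le Cy^{-4}\ell^{-1/2}\sum_s\E\Theta_s^2\le Cy^{-4}\sqrt\ell.
\]

\emph{The fluctuation.} Let $\E_s$ denote expectation given $x_1,\dots,x_s$. Then $F-\E F=\sum_sd_s$, where $d_s=(\E_s-\E_{s-1})(F-F_s)$. By \eqref{eq:schur} and \eqref{eq:as}, for every $q\ge1$ the $L^q$ norm of $F-F_s$ given $G_s$ is at most $Cqy^{-3}\Theta_s^2$. Minkowski's inequality for the integration over $x_{s+1},\dots,x_\ell$ gives
\[
(\E_{s-1}|d_s|^q)^{1/q}\le Cqy^{-3}\theta_s,\qquad\theta_s:=\E_{s-1}\Theta^2\ge1.
\]
For fixed $u$, the martingale $M_u=\sum_sd_s\one\{\theta_s\le u\}$ thus has increments whose conditional sub-exponential norms are at most $Cuy^{-3}$. Bernstein's inequality, applied to its real and imaginary parts, yields
\[
\|M_u\|_{L^{2p}}\le Cuy^{-3}(\sqrt{\ell p}+p)\le Cuy^{-3}\sqrt{\ell p}.
\]
Put $\theta_*=\max_s\theta_s$. Doob's inequality gives $\|\theta_*\|_{L^{4p}}\le2\|\Theta\|_{L^{8p}}^2\le C$, so $\PP(\theta_*\ge2^i)^{1/(2p)}\le C4^{-i}$. On $\{2^i\le\theta_*<2^{i+1}\}$ we have $F-\E F=M_{2^{i+1}}$. Consequently
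\[
\|F-\E F\|_{L^p}\le\sum_{i\ge0}\|M_{2^{i+1}}\|_{L^{2p}}\,\PP(\theta_*\ge2^i)^{1/(2p)}\le Cy^{-3}\sqrt{\ell p}.
\]
Together with the bound on the mean, this proves \eqref{eq:res}.
\end{proof}

We now prove the theorem. Put
\[
\Delta=C_3\Bigl\{\Bigl(\ell\sum_{j>k}\lambda_j^2\Bigr)^{1/2}+\ell\lambda_{k+1}\Bigr\},\qquad B=\Delta^{-1}\sum_{j>k}\lambda_j\hat v_j\hat v_j^\T,\qquad X=\frac{H_0-\tau I}{\Delta}.
\]
For $C_3\ge1$, these $B$ and $X$ are as in Lemma~\ref{lem:res}. Choose $C_3$ so that (F1) gives $\PP(\|X\|>1)\le e^{-\ell}$, and let $\mathcal G=\mathcal E\cap\{\|X\|\le1\}$. For $C_\kappa$ large enough, $\PP(\mathcal G^c)\le e^{-t}$, and \eqref{eq:subg} gives $\Delta\le\ell\lambda_k/18$. On $\mathcal G$, \eqref{eq:P4} holds with $\cg^2=1/2$, and
\[
\nu_k-\tau\ge\ell\lambda_k/2-\Delta\ge8\Delta.
\]
On this event, define $T=\Delta(L-\tau I)^{-1}$ and $K=\Lambda\Gamma W(L-\tau I)^{-1}$. The equation $HW=WL$ becomes $W=\Gamma^\T K+XWT$. We have $\|T\|\le1/8$, and hence $\|K\|\le\frac98\sigma_k^{-1}(\Gamma)\le2\ell^{-1/2}$. Iteration gives
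\begin{equation}\label{eq:series}
W=\sum_{q\ge0}X^q\Gamma^\T KT^q.
\end{equation}

\emph{Substitute for \eqref{eq:P1}.} For a fixed unit vector $b$, we have $\sum_{j>k}b_j\xi_j=W^\T G^\T v$, where $v$ is a fixed unit vector orthogonal to the columns of $\hV$. Let $\chi$ be smooth, equal to one on $[-1,1]$ and supported in $[-2,2]$. The functions $f_q(x)=x^q\chi(x)$ satisfy $\|f_q\|_{C^5}\le C(1+q)^52^q$, and $f_q(X)=X^q$ on $\mathcal G$.

Apply Lemma~\ref{lem:res} to each $v'$ in a $1/2$-net, of size at most $5^k$, of the unit sphere of the column space of $\hV$. For $\max\{2,k\}\le p\le\ell$, we obtain
\[
\|\Gamma f_q(X)G^\T v\|_{L^p}\le2\cdot5^{k/p}\,C(1+q)^52^q\sqrt{\ell p}.
\]
By \eqref{eq:series},
\[
\|W^\T G^\T v\,\one_{\mathcal G}\|_{L^p}\le C\sqrt p\sum_{q\ge0}(1+q)^54^{-q}\le C\sqrt p.
\]
The same bound holds for $p>\ell$, because $\|G^\T v\|_{L^p}\le C\sqrt{\ell+p}$. Taking $p=k+t'$ shows that, for every $t'\ge1$,
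\[
\PP\Bigl(\mathcal G\cap\Bigl\{\Bigl\|\sum_{j>k}b_j\xi_j\Bigr\|>C\sqrt{k+t'}\Bigr\}\Bigr)\le e^{-t'}.
\]
As before, for each admissible family $(x_i)$, the bound \eqref{eq:P3} holds on $\mathcal G$ outside an event of probability at most $e^{-t}$.

\emph{Substitute for \eqref{eq:P2}.} On $\mathcal G$ we have $X^qH_0X^q\preceq H_0$, because $X$ commutes with $H_0$ and $\|X\|\le1$. Thus \eqref{eq:series} gives $\|ZW\|\le C\ell^{-1/2}\|Z\Gamma^\T\|$.

Put $\beta=\tau_t/(k+t)$. The matrix obtained by stacking $\Gamma$ and $\beta^{-1/2}Z$ has iid centered columns. Their covariance is diagonal, with norm one and trace at most $2(k+t)$. Every linear functional of a column has sub-Gaussian norm at most $C$ times its $L^2$ norm. For such vectors, with covariance of norm one and trace $\rho$, Theorem~9 of \citet{kl17} bounds the spectral error of the sample covariance by $C\{\sqrt{(\rho+t)/\ell}+(\rho+t)/\ell\}$ with probability at least $1-e^{-t}$. The off-diagonal block of this error is $Z\Gamma^\T/(\ell\sqrt\beta)$. Hence $\|Z\Gamma^\T\|^2\le C\ell\tau_t$, which gives \eqref{eq:P2}.

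We have shown that, with probability at least $1-4e^{-t}$, \eqref{eq:P2} and \eqref{eq:P4} hold, together with \eqref{eq:P3} for both families used in the proof of Theorem~\ref{thm:max}. The deductions of \eqref{eq:main}, \eqref{eq:twoinf} and \eqref{eq:max} from these inequalities were deterministic.\qed

\subsection{Proof of Theorem~\ref{thm:row}}
For $j>k$, put $\Phi_j=\|L^{-1/2}\xi_j\|^2$. By \eqref{eq:R} and sign symmetry,
\begin{equation}\label{eq:ms}
\E\|[R]_i\|^2=\sum_{j>k}\lambda_j\hat u_{ij}^2\,\E\Phi_j.
\end{equation}
Changing the signs of all $\gamma_j$ with $j>k$ sends $R$ to $-R$ and fixes $A$, $S$ and $Q$. The cross term from \eqref{eq:D} therefore has mean zero. Changing the sign of $\gamma_a$, $a\le k$, conjugates $S$ by a coordinate reflection, so $\E\varphi(S)^2$ is diagonal. It follows that
\begin{equation}\label{eq:ms2}
\E\|[D]_i\|^2-\E\|[R]_i\|^2=\sum_{a\le k}\hat u_{ia}^2\,\E\|\varphi(S)e_a\|^2.
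\end{equation}

\subsubsection{Upper bounds}
Lemma~\ref{lem:leave}(ii) gives $\E\Phi_j\one_{\mathcal E}\le Ck_*/\mu_k$. On $\mathcal E^c$, use $\Phi_j\le\|\gamma_j\|^2/\nu_k$. By Lemma~\ref{lem:eig} and H\"older's inequality with exponents $8,8,4$,
\[
\|\Phi_j\one_{\mathcal E^c}\|_{L^2}\le C\ell\,\mu_k^{-1}e^{-c_0\ell/4}\le C/\mu_k.
\]
Thus $\E\Phi_j\le Ck_*/\mu_k$, which is the upper bound in \eqref{eq:row1}.

Since $\|R\|^2\le\sum_{j>k}\lambda_j\Phi_j$, the last display also gives $\E\|R\|^4\one_{\mathcal E^c}\le C\tau^2/\mu_k^2$. Apply Lemmas~\ref{lem:leave}(ii) and~\ref{lem:sign} with $p=\lceil4k_*\rceil$ to the formula for $\|R\|^2$ in \eqref{eq:R}. Combining the two events, we obtain
\begin{equation}\label{eq:R4}
\E\|R\|^4\le C(\tau+k_*\lambda_{k+1})^2/\mu_k^2.
\end{equation}
As $\|\varphi(S)\|\le\|R\|^2$, this and \eqref{eq:ms2} prove the upper bound in \eqref{eq:row2}.

\subsubsection{Lower bound in \eqref{eq:row1}}
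Take $J=\{j\}$. Let $W',L'$ contain the $k$ leading eigenvectors and eigenvalues of $H'$, and put $\Phi'=\|L'^{-1/2}W'^\T\gamma_j\|^2$. The product of the $k$ largest eigenvalues of a positive semidefinite matrix is the largest determinant among its $k$-dimensional compressions. Hence
\begin{align*}
\det L'&\ge\det(W^\T H'W)=(1-\lambda_j\Phi_j)\det L,\\
\det L&\ge\det(W'^\T HW')=(1+\lambda_j\Phi')\det L'.
\end{align*}
Both $\det L$ and $\det L'$ are positive almost surely. Thus $(1-\lambda_j\Phi_j)(1+\lambda_j\Phi')\le1$, that is,
\[
\Phi_j\ge\frac{\Phi'}{1+\lambda_j\Phi'}.
\]
The event $\mathcal E_J$ does not depend on $\gamma_j$ and has probability at least $1/2$. Given the other rows, $W'^\T\gamma_j$ is standard normal, and on $\mathcal E_J$ we have $\nu_a'\le C\mu_a$ for $a\le k$. The Paley--Zygmund inequality gives $\Phi'\ge ck_*/\mu_k$ with conditional probability at least $1/12$ on that event. Since $\lambda_jk_*/\mu_k\le k/\ell\le1$, we conclude that
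\begin{equation}\label{eq:small}
\PP(\Phi_j\ge ck_*/\mu_k)\ge1/24.
\end{equation}
Together with \eqref{eq:ms}, this completes the proof of \eqref{eq:row1}.

\subsubsection{Lower bound in \eqref{eq:row2}}
Since $\|\varphi(S)e_a\|\ge S_{aa}/2$, by \eqref{eq:ms2} it suffices to prove that
\begin{equation}\label{eq:Saa}
\E S_{aa}\ge\frac{\tau}{16\mu_a}\qquad(a\le k).
\end{equation}
We use an information inequality along rotations, an idea developed for PCA by \citet{wahl}. Work in the basis $(\hat u_j)_{j\le r}$, and let $P=P(Y)=\hU_g\hU_g^\T$ and $\bar P=\E P$. Then $S_{aa}=1-P_{aa}$, so \eqref{eq:Saa} is immediate if $\bar P_{aa}\le1/2$. Assume that $\bar P_{aa}>1/2$. For $j>k$, the upper bound already proved gives $\bar P_{jj}=\lambda_j\E\Phi_j\le Ck/\ell\le1/4$, provided $C_0$ is large.

Let $O_\theta=\exp\{\theta(e_je_a^\T-e_ae_j^\T)\}$. Since $P(O_\theta Y)=O_\theta P(Y)O_\theta^\T$, the derivative of $\E P_{ja}(O_\theta Y)$ at zero is $\bar P_{aa}-\bar P_{jj}$. As $P$ is bounded, we can also compute this derivative by differentiating the Gaussian density of $O_\theta Y$. This gives
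\[
\bar P_{aa}-\bar P_{jj}=\frac{\lambda_a-\lambda_j}{\sqrt{\lambda_a\lambda_j}}\,\E\bigl[P_{ja}\,\gamma_a^\T\gamma_j\bigr].
\]
The left side is at least $1/4$, and $\E(\gamma_a^\T\gamma_j)^2=\ell$. By the Cauchy--Schwarz inequality, $\E P_{ja}^2\ge\lambda_j/(16\ell\lambda_a)$. Finally, $P$ is a projection, so $1-P_{aa}\ge P_{aa}-P_{aa}^2\ge\sum_{j>k}P_{ja}^2$. Taking expectations proves \eqref{eq:Saa}.\qed

\subsection{Proof of Theorem~\ref{thm:worst}}
\subsubsection{Upper bound}
Integrate the tail bound \eqref{eq:P3}, and apply the Cauchy--Schwarz inequality with Lemma~\ref{lem:eig}(iii). This gives
\[
(\E\|R\|_{\ti})^2\le C\,\frac{\lambda_{k+1}(k+\log\nef)}{\mu_k}=C\,\frac{k+\log\nef}{\ell/\eta^2+\nef}\le C\,\frac{k+\log\nef}{\ell/\eta_0^2+\nef}.
\]
The right side is at most $C\eta_0^2(k+\log n_*)/\ell$. This is clear if $\nef\le n_*$. Otherwise $n_*=\ell/\eta_0^2$, and it follows from $\log\nef\le\log n_*+\nef/n_*$. Next, \eqref{eq:R4} and $\nef+k\le\min\{m,n\}$ give
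\[
\E\|R\|^2\le\min\{1,\ C\min\{m,n\}\eta_0^2/\ell\}\le Cn_*\eta_0^2/\ell.
\]
The upper bound now follows from \eqref{eq:D}.

\subsubsection{Lower bound}
Put $b=\lceil u^{-2}\rceil$ and $N=\lfloor n_*/2\rfloor$. The assumptions imply $kb\le m/2$, $2\le N\le m/2$ and $k+N\le n$. Let $\hat u_1,\dots,\hat u_k$ be the normalized indicators of disjoint sets of $b$ coordinates. Let $\hat u_{k+1},\dots,\hat u_{k+N}$ be distinct coordinate vectors outside these sets. Choose the singular values so that $\lambda_1=\dots=\lambda_k=1$ and $\lambda_{k+1}=\dots=\lambda_{k+N}=\eta_0^2$, with $r=k+N$. Take any orthonormal $\hat v_j$, with $\hat v_j=\hat u_j$ in the symmetric case.

This matrix belongs to $\mathcal M$. It has $\tau=N\eta_0^2\le\ell$, $\mu_a\asymp\ell$ and $k_*=k$.

Let $R_0$ be the $N\times k$ block of $\hU_g$ on the coordinates of the trailing singular vectors. Since $\hU$ vanishes there, $d_{\ti}(\hU_g,\hU)\ge\|R_0\|_{\ti}$. By \eqref{eq:small}, every row of $R_0$ has expected norm at least $c\eta_0\sqrt{k/\ell}$. It also follows that
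\[
\E\|R_0\|\ge(Nk)^{-1/2}\sum_i\E\|[R_0]_i\|\ge c\eta_0\sqrt{N/\ell}.
\]
The trailing $\lambda_j$ are equal, so multiplying $Z$ on the left by an orthogonal matrix preserves its law and does not change $H$. Hence $R_0$ has the law of $OR_0$, where $O$ is an independent Haar matrix. Applying $OR_0$ to a leading right singular vector of $R_0$ gives
\[
\E\|R_0\|_{\ti}\ge\E\|R_0\|\;\E\|\theta\|_\infty\ge c\eta_0\sqrt{(\log N)/\ell},
\]
where $\theta$ is uniform on the unit sphere of $\RR^N$. Since $\log N\asymp\log n_*$, we have obtained the first term of the lower bound.

For the second term, take a row $i$ in the support of $\hat u_1$. Then $\|[\hU]_i\|=b^{-1/2}$ and $\|[\hU_g]_i\|=b^{-1/2}\sqrt{1-S_{11}}$. Alignment does not change row norms, so $d_{\ti}(\hU_g,\hU)\ge b^{-1/2}S_{11}/2$. By \eqref{eq:Saa} and $b^{-1/2}\ge u/\sqrt2$, the expectation of the right side is at least $cun_*\eta_0^2/\ell$. Averaging the two lower bounds completes the proof.\qed

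\section{Proofs for Section~\ref{sec:graph}}
\subsection{Proof of Corollary~\ref{co:graph}}
Condition on a graph satisfying \eqref{eq:graph}. For large $n$, we have $\eta\le\zeta_n^g\le1/2$ and $\|\hU\|_{\ti}=O(n^{-1/2})$. If $\hM$ has rank $k$, the algorithmic error is zero. Otherwise, apply Theorem~\ref{thm:main}(b) with $\cg=1/2$, $\vartheta=e^{-\ell/32}$ and $t=\min\{\ell,\log n\}$. Using $\min\{1,x\}\le\sqrt x$ and $\nef\le n$, we obtain, with probability tending to one,
\[
d_{\ti}(\hU_g,\hU)=O\bigl(\zeta_n^g\sqrt{(\log n)/\ell}\bigr).
\]
Since $\zeta_n^{-\alpha}=\sqrt{n/\ell}$, the triangle inequality gives \eqref{eq:graphrate}.

Under the additional assumptions, \eqref{eq:graphrate} is $o(n^{-1/2})$. The block partition then has $K$-means cost $o(1)$, and so does any optimal partition. Each block has size of order $n$, so it contains a row within $o(n^{-1/2})$ of an optimal center. All rows of that block are then within $o(n^{-1/2})$ of the same center. By the separation assumption, different blocks give different centers, which accounts for all $K$ centers. An optimal partition assigns each row to a nearest center, so it is the block partition.\qed

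\end{document}
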